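# Security Rate versus Wiretapper Side Information: A Sharp Threshold for Optimal Ciphers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Li found the largest security rate (distortion-based equivocation) of the Shannon cipher system and attained it by random binning. We ask how much equivocation a cipher with this optimal security rate can keep when the wiretapper also observes the source through a memoryless channel. We treat finite memoryless sources, positive key rates below the entropy, distortion measures that vanish only for exact reproduction, and distortion levels inside the range where the optimal attack is time-sharing. We prove that the channel leaves every optimal cipher with zero equivocation rate if and only if its Bhattacharyya distances dominate the symmetrized distortion, scaled by the slope of the time-sharing line. A single sequence of optimal ciphers keeps a positive equivocation rate against all other channels. For a uniform source, Hamming distortion and an equidistant channel (any channel, if the source is binary), random binning can be improved exactly when the key rate lies strictly between the cutoff rate and the order-2 Rényi information of the channel. For known-plaintext attacks on a uniform source with Hamming distortion, we determine the best equivocation rate to within 0.022 bit at every erasure probability, and exactly at many of them.

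## I. Introduction

In the Shannon cipher system [1], a sender and a receiver use a shared key to protect a source from a wiretapper who reads the ciphertext. A key shorter than the source entropy gives only partial secrecy, traditionally measured by equivocation.

Yamamoto [2] proposed to measure the wiretapper's distortion instead. Schieler and Cuff [3] showed that this guarantee is fragile, since a little knowledge of the source can destroy it. They then introduced a henchman, who sees the source and helps the wiretapper at a limited rate [4]. Yu, Li and Li [5] let the henchman code over many cipher blocks, and called the rate he needs the *security rate*. Its maximum is the convex envelope $\Gamma$ of $\min\{R_K,R(D)\}$, where $R_K$ is the key rate and $R(D)$ is the rate-distortion function. Random binning attains it. Noisy wiretap channels were treated in [6].

In this paper, we study how far the cipher of [5] can be improved on the point that motivated these measures, namely resistance to knowledge of the source. Suppose that the wiretapper obtains a noisy copy $Y^n$ of the source $S^n$. Random binning loses its whole equivocation rate once $I(S;Y)\ge R_K$. We show that other ciphers with the same security rate, key rate and coding rate can last longer, and we find the exact point at which all of them fail. For a uniform binary source with Hamming distortion, this happens when the *cutoff rate* of the channel reaches $R_K$.

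The gain can be large. Take uniform bytes, Hamming distortion and four key bits per byte. Random binning has zero equivocation rate once a random half of the plaintext is known. The best optimal cipher then keeps exactly $\log_2(17/8)\approx1.09$ bits per byte. A positive rate can be kept until $16/17$ of the plaintext is known, and no longer.

Secrecy against a given side-information channel has been studied, for example, in [7], [8], without a simultaneous requirement of optimal security rate. The other close results come from coding theory. For binary linear ciphers, optimality is a weight-enumerator condition related to the order-$\infty$ smoothing of [9], and in that case our impossibility result is essentially the union–Bhattacharyya bound. List-decoding capacity is known to imply capacity on the symmetric channel, under a minimum-distance condition [10], [11]. A sharp Bhattacharyya threshold for binary linear codes under a different hypothesis, that they achieve erasure capacity, appears in [12].

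Our converse for the threshold adapts a mutual information bound of Haussler and Opper [13]. Our construction uses soft covering [14], the counting argument of [4], [5], and the familiar fact that superposition codes degrade gradually with noise [15].

## II. Problem Formulation and Preliminaries

Logarithms are natural. The source is i.i.d. with a law $P$ of full support on a finite set $\mathcal S$. The reproduction alphabet $\mathcal Z\supseteq\mathcal S$ is finite. The distortion $d$ is finite and nonnegative, and $d(s,z)=0$ if and only if $z=s$. For sequences, $d$ is the sum over letters. For Hamming distortion we take $\mathcal Z=\mathcal S$. Throughout, $0<R_K<H(S)$.

**Definition 1.** A cipher of length $n$ has a uniform key $K$ independent of $S^n$, a possibly stochastic encoder $(S^n,K)\mapsto M$ with finite range, and a decoder $(M,K)\mapsto\hat S^n$. A sequence of ciphers is *admissible* if $H(K)\le nR_K+o(n)$ and $\mathbb P[\hat S^n\ne S^n]\to0$.

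**Definition 2** ([5]). The *security rate* of a cipher is
$$R_{DE}(D)=\frac1n\min\{I(S^n;Z^n|M):\ \mathbb E\,d(S^n,Z^n)\le nD\}.$$

By [5], its largest asymptotic value is
$$\Gamma(D_E)=\min_{0\le\lambda\le1,\ \lambda D\le D_E}(1-\lambda)R_K+\lambda R(D).$$

For a random word $X$ and a finite random variable $U$, put
$$F_b(X|U)=\min_{P_{Z|XU}}\ I(X;Z|U)+b\,\mathbb E\,d(X,Z).$$
The function $b\mapsto F_b(S)$ is concave and rises from $0$ towards $H(S)$. So there is a unique $\beta>0$ with $F_\beta(S)=R_K$. We write
$$F=F_\beta,\qquad \theta=e^{-\beta},\qquad \psi(x,z)=e^{-\beta d(x,z)}.$$

Let $D^*$ be the largest minimizer of $R(D)+\beta D$. It is positive, because $R(0)>R_K$. The line $R_K-\beta D$ supports $R(D)$ at $D^*$, so
$$\Gamma(D)=R_K-\beta D,\qquad 0\le D\le D^*.$$
This is the time-sharing range of [5]. **We fix $D_E\in(0,D^*)$.**

Let $W$ be a memoryless channel from $\mathcal S$ to a finite alphabet. Let $Y^n$ be its output for input $S^n$, conditionally independent of $(K,M)$.

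**Definition 3.** An admissible sequence is *optimal* if $R_{DE}(D_E)\to\Gamma(D_E)$. We denote by $\Delta^*(W)$ the supremum, over optimal sequences, of
$$\limsup_{n\to\infty}\frac1nH(S^n|M,Y^n).$$

If $\Delta^*(W)=0$, a wiretapper who holds $Y^n$ needs only a henchman of vanishing rate to recover the plaintext of any optimal cipher.

We use the following standard facts.

**Lemma 1.**

(a) $F(X)=\min_Q-\mathbb E\log\sum_zQ(z)\psi(X,z)$. There is a function $\jmath$ with $\mathbb E\jmath(X)=F(X)$ and $\mathbb E[e^{\jmath(X)}\psi(X,z)]\le1$ for all $z$.

(b) If $X$ is a function of $J$, then for every $f$,
$$F(X)\ge\mathbb Ef(J)-\log\max_z\mathbb E[e^{f(J)}\psi(X,z)].$$
In particular, if $X$ is uniform on a set $A$, then
$$F(X)\ge\log|A|-\log\max_z\sum_{x\in A}\psi(x,z).\tag{1}$$

(c) $F(X|U)$ is the average of $F(X|U=u)$ and is additive over independent pairs $(X,U)$. Also $0\le F(X|U)\le H(X|U)$ and
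$$F(X|U,V)\le F(X|U)\le F(X|U,V)+H(V).$$

Part (a) is the dual form of the rate-distortion function [16]. Part (b) is the Donsker–Varadhan bound on $I(J;Z)$. Part (c) follows from (a), (b) and the chain rule.

The next lemma is proved in Appendix A.

**Lemma 2.** For a cipher, let $g=\Gamma(D_E)-R_{DE}(D_E)$ and $\eta=[\frac1nH(S^n|M)-R_K]^+$. Then
$$g\le R_K-\tfrac1nF(S^n|M)\le C(g+\eta),\qquad C=\max\Big\{\frac{\max d}{D_E},\frac{D^*}{D^*-D_E}\Big\}.$$
An admissible sequence has $\eta\to0$. It is optimal if and only if $\frac1nF(S^n|M)\to R_K$.

In particular, optimality does not depend on the choice of $D_E\in(0,D^*)$.

## III. Main Results

For a finite random variable $U$ with $U-S^w-Y^w$, define
$$G(U)=F(S^w|U)-I(S^w;Y^w|U).$$
Also put $\Delta_0(W)=[R_K-I(S;Y)]^+$.

**Theorem 1.** We have
$$\Delta^*(W)=\sup_{w\ge1}\ \sup_U\ \frac1wG(U).\tag{2}$$
For each $(w,U)$ there is an optimal sequence of coding rate $H(S)$, not depending on $W$, with $\liminf\frac1nH(S^n|M,Y^n)\ge G(U)/w$ for every $W$. Every optimal sequence has $\liminf\frac1nH(S^n|M,Y^n)\ge\Delta_0(W)$.

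The bins of the cipher in [5] are random codebooks of rate $R_K$. By the channel coding theorem, its equivocation rate, averaged over the codebook, is $\Delta_0(W)$. It is therefore the least resistant of all optimal ciphers.

Formula (2) is a multi-letter expression, but the set on which it vanishes has a single-letter description. Put
$$\gamma(s,s')=\sum_y\sqrt{W(y|s)W(y|s')},\qquad \bar d(s,s')=\frac{d(s,s')+d(s',s)}2 .$$

**Theorem 2.** $\Delta^*(W)=0$ if and only if
$$\gamma(s,s')\le e^{-\beta\bar d(s,s')}\quad\text{for all } s\ne s'\in\mathcal S.\tag{3}$$
One optimal sequence of coding rate $H(S)$ has $\liminf\frac1nH(S^n|M,Y^n)>0$ for every $W$ that violates (3).

The assumption $D_E>0$ matters. At $D_E=0$, one can compress and pad a fraction $R_K/H(S)$ of the letters and reveal the rest. This is optimal, and it keeps a positive equivocation rate whenever $H(S|Y)>0$. Optimality at any $D_E\in(0,D^*)$ rules out such behavior. The conclusion is also stable for nearly optimal ciphers.

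**Corollary 1.** Every admissible sequence satisfies
$$\tfrac1nH(S^n|M,Y^n)\le\Delta^*(W)+C\,[\Gamma(D_E)-R_{DE}(D_E)]+o(1).$$

Now let the source be uniform on $q$ letters, and put
$$\Lambda(s,s')=\sum_y\frac{W(y|s)W(y|s')}{qP_Y(y)}.$$
Call $W$ *equidistant* if both $\gamma(s,s')$ and $\Lambda(s,s')$ are constant over $s\ne s'$. This covers all binary-input channels, and the $q$-ary symmetric and erasure channels. With $\gamma$ the common value, define
$$I_{1/2}=\log\frac q{1+(q-1)\gamma},\qquad I_2=\log\mathbb E\frac{W(Y|S)}{P_Y(Y)}.$$
These are the cutoff rate and the order-2 Rényi information for the uniform input.

**Theorem 3.** For a uniform source, Hamming distortion and an equidistant channel,
$$\Delta^*(W)>\Delta_0(W)\quad\Longleftrightarrow\quad I_{1/2}<R_K<I_2 .$$
Otherwise $\Delta^*(W)=\Delta_0(W)$. One optimal sequence of coding rate $H(S)$ exceeds $\Delta_0(W)$ for all equidistant channels in this window.

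For the binary symmetric channel with crossover probability $0.11$, we have $I(S;Y)\approx0.50$ bit. The window is approximately $0.30<R_K<0.69$ bit.

The freedom to improve depends on the superblock criterion of [5]. Under the single-block criterion of [4] it can disappear, as the next statement shows. It is a cipher analogue of [10], [11], proved in Appendix C.

**Proposition 1.** Take a uniform binary source, Hamming distortion, and a binary symmetric channel with $I(S;Y)>R_K$. Suppose that an admissible sequence is optimal in the sense of [4]: whenever $R_L<\min\{R_K,R(D)\}$, every list of $e^{nR_L}$ words chosen from $M$ comes within distortion $nD$ of $S^n$ with vanishing probability. Then $H(S^n|M,Y^n)=o(n)$.

Values of $\Delta^*$ for known-plaintext attacks are given in Section VI.

## IV. Converse of Theorems 1–3

### A. Theorem 1 and Corollary 1

Since $M-S^n-Y^n$, we may take $U=M$. Then
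$$H(S^n|M,Y^n)=\big[H(S^n|M)-F(S^n|M)\big]+G(M).$$
By Lemma 2, the bracket is at most $n(\eta+C(g+\eta))$. This proves "$\le$" in (2). Once (2) is established, it also proves Corollary 1.

For an optimal sequence we also have
$$H(S^n|M,Y^n)\ge F(S^n|M)-nI(S;Y)=n(R_K-I(S;Y))-o(n),$$
which is the last claim of Theorem 1.

### B. Theorem 2

Let $X$ have any law on $\mathcal S^w$. In this subsection, $Y$ denotes its whole channel output and $W$ the product channel. Draw $X'$ from the posterior of $X$ given $Y$, conditionally independently of $X$. Then $(X,Y,X')$ and $(X',Y,X)$ have the same law, and
$$I(X;Y)=I(X;X')+I(X;Y|X').$$
Using $X'$ as a reproduction of $X$ gives
$$F(X)-I(X;Y)\le\beta\,\mathbb E\,\bar d(X,X')-I(X;Y|X').\tag{4}$$

The conditional law of $Y$ given $X'$ is $W(\cdot|X')$. Averaging $I(X;Y|X')$ with its equal $I(X';Y|X)$, we obtain
$$I(X;Y|X')=\mathbb E\log\frac{P(Y|X,X')}{\sqrt{W(Y|X)W(Y|X')}}\ \ge\ -\mathbb E\sum_{i=1}^w\log\gamma(X_i,X_i').$$
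The inequality is the nonnegativity of relative entropy, after normalizing the denominator.

Under (3), the right side of (4) is therefore at most zero. Applying this to each conditional law $P_{S^w|U=u}$ gives $G(U)\le0$. Hence $\Delta^*(W)=0$.

### C. Theorem 3

Let $T_t(s,s')=t\,1\{s=s'\}+(1-t)/q$, so that $T_tT_{t'}=T_{tt'}$. For a uniform source, Lemma 1(a) with uniform $Q$ and (1) give $R_K=\log\frac q{1+(q-1)\theta}$. Hence
$$\psi=qe^{-R_K}T_\rho,\qquad \rho=\frac{1-\theta}{1+(q-1)\theta},\qquad R_K=\log(1+(q-1)\rho).$$

The matrix $\Lambda$ is stochastic and positive semidefinite, with constant off-diagonal entries. So $\Lambda=T_\chi$ for some $\chi\in[0,1]$, and $I_2=\log\operatorname{tr}\Lambda=\log(1+(q-1)\chi)$. Thus
$$R_K\le I_{1/2}\iff\gamma\le\theta,\qquad R_K\ge I_2\iff\chi\le\rho.\tag{5}$$

If $R_K\le I_{1/2}$, then $\Delta^*=0$ by the previous subsection.

Suppose that $\chi\le\rho$. For $X\sim\mu$ on $\mathcal S^w$, take $Q=T_{\chi/\rho}^{\otimes w}\mu$ in Lemma 1(a). This gives
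$$F(X)\le wR_K-\mathbb E\log\big[q^w(\Lambda^{\otimes w}\mu)(X)\big].$$
We have
$$q^w(\Lambda^{\otimes w}\mu)(x)=\sum_yW^w(y|x)\,\frac{(\mu W^w)(y)}{P_Y^w(y)}.$$
By Jensen's inequality, the expectation above is at least the relative entropy $\mathsf D(\mu W^w\|P_Y^w)$. Averaging over $\mu=P_{S^w|U=u}$ yields
$$F(S^w|U)\le wR_K-I(U;Y^w).$$
Hence $G(U)\le w(R_K-I(S;Y))$.

In both cases $\Delta^*\le\Delta_0$, and equality follows from Theorem 1.

## V. Achievability of Theorems 1–3

### A. Theorem 1

Treat $X=S^w$ as one letter and let $n=mw$. Fewer than $w$ leftover source letters can be sent in the clear. Put
$$\bar R=F(X)=wR_K,\qquad r=F(X|U)\in[0,\bar R].$$
Let $\jmath$ and $\jmath_u$ be the functions of Lemma 1(a) for $P_X$ and $P_{X|U=u}$.

Let $\mathcal T$ consist of the pairs $(u^m,x^m)$ of positive probability whose joint type is within $m^{-1/4}$ of $P_{UX}$ in $\ell_1$ distance. Its probability tends to one. For a suitable constant $c>0$ and $\tau=\exp(cm^{3/4})$, every pair in $\mathcal T$ satisfies
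$$\prod_ie^{\jmath(x_i)}\ge\frac{e^{m\bar R}}\tau,\qquad\prod_ie^{\jmath_{u_i}(x_i)}\ge\frac{e^{mr}}\tau,\tag{6}$$
$$P(x^m)\ge\frac{e^{-mH(X)}}\tau,\qquad P(x^m|u^m)\le\tau e^{-mH(X|U)}.\tag{7}$$

*Generation of codebooks.* Set
$$N_2=\lfloor e^{mr}\rfloor,\qquad N_1=\lfloor e^{m(\bar R-r)}\rfloor,\qquad N_0=\Big\lceil\frac{\tau^3e^{mH(X)}}{N_1N_2}\Big\rceil.$$
Draw independent words $u(j_0,j_1)\sim P_U^m$ for $j_0\le N_0$ and $j_1\le N_1$. For each of them, draw $N_2$ conditionally independent words $x(j_0,j_1,j_2)$ through $P_{X|U}^m$.

Call an index $j=(j_0,j_1,j_2)$ *typical* if $(u(j_0,j_1),x(j))\in\mathcal T$. Under the *ideal law*, $J=(J_0,J_1,J_2)$ is uniform and $X^m=x(J)$. Let $\tilde P$ be the resulting law of $X^m$.

**Lemma 3.** There are codebooks for which, as $m\to\infty$:

1. $\|\tilde P-P_X^m\|_1\to0$;
2. the fraction of typical indices tends to one;
3. for every $j_0$ and every $z\in\mathcal Z^n$, the sum of $\psi(x(j),z)$ over the typical indices with first component $j_0$ is at most $9\tau^2$.

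The proof is in Appendix B. Fix such codebooks. They do not depend on $W$.

*Encoding at the sender.* Given $X^m$, draw $J$ from its ideal conditional law, or arbitrarily if $\tilde P(X^m)=0$. Send $J_0$ in the clear. Send $(J_1,J_2)$ under a one-time pad with $N_1N_2$ values.

*Decoding at the receiver.* Remove the pad and output $x(J)$.

The key rate is at most $R_K$, the coding rate tends to $H(S)$, and the error probability vanishes by item 1. The padded part is independent of $(X^m,J,Y^n)$, so conditioning on $M$ is the same as conditioning on $J_0$.

*Reduction to the ideal law.* The true and ideal laws of $(X^m,J,Y^n)$ are at total variation distance $t\to0$. They are therefore mixtures with a common component of weight $1-t$. Apply Lemma 1(c) with $V$ the indicator of that component. It shows that the two values of $F(X^m|J_0)$ differ by at most $tn\log|\mathcal S|+\log2=o(n)$. The same argument applies to $H(X^m|J_0,Y^n)$. So we may compute under the ideal law.

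*Security rate.* Apply Lemma 1(b) for each value of $J_0$, with $f=\log(N_1N_2)$ on typical indices and $f=0$ elsewhere. Items 2 and 3 give
$$F(X^m|J_0)\ge(1-o(1))\log(N_1N_2)-\log(9\tau^2+1)=m\bar R-o(m).\tag{8}$$
Also $F(X^m|J_0)\le\log(N_1N_2)\le m\bar R$. By Lemma 2, the sequence is optimal.

*Equivocation.* By (8),
$$H(X^m|J_0,J_1)\ge H(X^m|J_0)-\log N_1\ge mr-o(m).$$
Let $U^m=u(J_0,J_1)$, let $\bar Y_i$ be the channel output for $X_i$, and let $T$ be uniform on $\{1,\dots,m\}$. Since the channel is memoryless,
$$I(X^m;Y^n|J_0,J_1)\le m\big[H(\bar Y_T|U_T)-H(\bar Y_T|X_T)\big].$$
By item 2, the law of $(U_T,X_T)$ tends to $P_{UX}$. So the right side is $mI(S^w;Y^w|U)+o(m)$. Subtracting,
$$H(X^m|J_0,Y^n)\ge H(X^m|J_0,J_1,Y^n)\ge mG(U)-o(m).$$
This completes the proof of Theorem 1.

### B. Theorem 2

Suppose that $\gamma=\gamma(a,a')>e^{-\beta\bar d}$, where $\bar d=\bar d(a,a')$. Let $w=2l$. Let $x$ consist of $l$ letters $a$ followed by $l$ letters $a'$, and let $x'$ be the word with $a$ and $a'$ exchanged. The two words are equally likely.

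Let $U$ reveal $S^w$, except that it does not distinguish $x$ from $x'$. With $X$ uniform on $\{x,x'\}$,
$$G(U)=2P^w(x)\big[H(X|Y^w)-(\log2-F(X))\big].\tag{9}$$

We first bound $\log2-F(X)$. Let $\delta$ be the least positive value of $d$. If $z\notin\{x,x'\}$, then $d(x,z)$ and $d(x',z)$ are both at least $\delta$, and their sum is at least $w\delta$. Hence, for large $w$,
$$\psi(x,z)+\psi(x',z)\le e^{-\beta\delta}+e^{-\beta w\delta/2}<1.$$
For $z\in\{x,x'\}$, this sum equals $1+e^{-\beta w\bar d}$. So (1) gives
$$\log2-F(X)\le e^{-\beta w\bar d}.$$

Next, the binary entropy satisfies $h(t)\ge2t\log2$ on $[0,1/2]$. Therefore
$$H(X|Y^w)\ge\log2\sum_y\min\{W^w(y|x),W^w(y|x')\}=(\log2)\,\gamma^w\,\tilde{\mathbb E}\,e^{-|L|/2}.$$
Here $L=\log\frac{W^w(y|x)}{W^w(y|x')}$, and under $\tilde{\mathbb E}$ the outputs are i.i.d. with law $\sqrt{W(\cdot|a)W(\cdot|a')}/\gamma$.

The two halves of the word contribute opposite means to $L$. So $L$ has mean zero and variance $O(w)$. By Jensen's inequality,
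$$H(X|Y^w)\ge\gamma^we^{-O(\sqrt w)}.$$
Thus (9) is positive for large $w$, and $\Delta^*(W)>0$.

### C. Theorem 3

If $R_K>I_{1/2}$, then $\Delta^*>0$ by (5) and the previous subsection. It remains to show that $\chi>\rho$ implies $\Delta^*>R_K-I(S;Y)$.

Identify $\mathcal S$ with $\mathbb Z_q$ and take $U=S_1+\dots+S_w$. Given $U=u$, the word $S^w$ is uniform on a set $A$ of size $q^{w-1}$, and
$$\sum_{x\in A}\psi(x,z)=q^we^{-wR_K}\,T_{\rho^w}\Big(u,\sum_iz_i\Big)\le q^{w-1}e^{-wR_K}\big(1+(q-1)\rho^w\big).$$
By (1), $F(S^w|U)\ge wR_K-(q-1)\rho^w$.

Let $\omega=e^{2\pi i/q}$. The matrix $\Lambda=T_\chi$ is the transition matrix from $S$ to a posterior sample given $Y$. Hence $\mathbb E|\mathbb E[\omega^S|Y]|^2=\chi$. Since $U$ is uniform, Pinsker's inequality gives
$$I(U;Y^w)\ge\tfrac12\mathbb E\big|\mathbb E[\omega^U|Y^w]\big|^2=\tfrac12\chi^w.$$
Finally, $I(S^w;Y^w|U)=wI(S;Y)-I(U;Y^w)$, so
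$$G(U)\ge w(R_K-I(S;Y))+\tfrac12\chi^w-(q-1)\rho^w.$$
For large $w$ this exceeds $w(R_K-I(S;Y))$.

### D. One cipher for all channels

The pairs $(w,U)$ used in Subsections B and C form a countable list $(w_i,U_i)_{i\ge1}$ that does not depend on $W$. Cut the plaintext into segments of lengths $\lfloor2^{-i}n\rfloor$, for $i\le i_n$, and send the remainder in the clear. Encrypt segment $i$ by the cipher of Theorem 1 for $(w_i,U_i)$, with independent keys and randomness.

Both $F$ and the equivocation add over segments. If $i_n\to\infty$ slowly enough, the resulting sequence is therefore optimal and has coding rate $H(S)$. For every $W$, it satisfies
$$\liminf\tfrac1nH(S^n|M,Y^n)\ge\sum_{i\ge1}2^{-i}\max\{G(U_i)/w_i,\ \Delta_0(W)\}.$$
This proves the last assertions of Theorems 2 and 3.

## VI. Known-Plaintext Attacks

Let $d$ be Hamming distortion, and let $W$ erase each letter with probability $p$. The wiretapper then knows a random fraction $1-p$ of the plaintext. By Theorem 2, $\Delta^*=0$ exactly when $p\le\theta$. For $\theta<p<1$, put
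$$\kappa=\frac{p(1-\theta)}{\theta(1-p)}>1,$$
and let $\mathsf D(p\|\theta)$ denote binary relative entropy.

**Theorem 4.** Under Hamming distortion, for every source and $\theta<p<1$,
$$\Delta^*\le\mathsf D(p\|\theta).$$
If $\lceil\kappa\rceil\le1/\max_sP(s)$, then also
$$\Delta^*\ge\mathsf D(p\|\theta)-\tfrac1{32}\log^2\big(1+1/\lfloor\kappa\rfloor\big),$$
and $\Delta^*=\mathsf D(p\|\theta)$ if moreover $\kappa$ is an integer. For a uniform source on $q$ letters and $\kappa\ge q$, we have $\Delta^*=R_K-(1-p)\log q$.

The gap between the bounds is below $0.022$ bit, so for uniform sources the whole curve is known to this accuracy. The example in Section I has $q=256$, $\theta=1/17$, $p=1/2$ and $\kappa=16$.

*Proof.* For the upper bound we use (4). Let $A$ be the set of erased positions and $B=\{i:X_i\ne X_i'\}$, so that $B\subseteq A$. Given $X'$, the variables $Y$ and $A$ determine each other. Also $A$ is independent of $X'$. Hence
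$$I(X;Y|X')=wh(p)-H(A|X,X').$$
The weights $\theta^{|A|-|B|}(1-\theta)^{w-|A|}$ form a probability law on the supersets $A$ of $B$. Therefore
$$H(A|X,X')\le\beta(wp-\mathbb E|B|)-w(1-p)\log(1-\theta).$$
Since $\mathbb E\bar d(X,X')=\mathbb E|B|$, the terms in $\mathbb E|B|$ cancel in (4). What remains is $F(X)-I(X;Y)\le w\mathsf D(p\|\theta)$, and (2) gives the bound.

For the lower bound, let $k\le1/\max P$ be a positive integer. The vector $kP$ lies in the polytope $\{v\in[0,1]^{\mathcal S}:\sum_s v_s=k\}$, whose vertices are the indicators of $k$-element sets. So there is a random $k$-element set $U$ such that $S$ is uniform on $U$, given $U$. By (1), with $w=1$,
$$G(U)\ge\log\frac k{1+(k-1)\theta}-(1-p)\log k=\phi(\log k),$$
where $\phi(t)=pt-\log(1-\theta+\theta e^t)$.

The function $\phi$ has its maximum $\mathsf D(p\|\theta)$ at $t=\log\kappa$, and $\phi''\ge-1/4$. One of $k=\lfloor\kappa\rfloor$ and $k=\lceil\kappa\rceil$ satisfies $|\log k-\log\kappa|\le\frac12\log(1+1/\lfloor\kappa\rfloor)$. This proves the lower bound and the case of equality.

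For a uniform source, $\chi=1-p$, and $\chi\le\rho$ is equivalent to $\kappa\ge q$. The last claim is then the bound of Section IV-C together with Theorem 1. ∎

The two-word construction of Section V-B gives very little equivocation near the threshold. Cycle codes of graphs [17] show that, in the binary case, the true onset is polynomial.

**Proposition 2.** For a uniform binary source with Hamming distortion, as $p\downarrow\theta$,
$$\big(\tfrac43\theta\log2-o(1)\big)(p/\theta-1)^3\le\Delta^*\le O\big((p-\theta)^2\big).$$

*Proof.* The upper bound is Theorem 4. For the lower bound, take a multigraph with $v$ vertices and $w=\lfloor v/(2\theta)\rfloor$ edges, whose endpoints are independent and uniform. Index the source bits by edges. Let $U$ list, for each vertex, the parity of the incident bits, with loops counted twice.

Expand the parity constraints in characters. For each level set $A$ of $U$ and each $z$, this gives
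$$\sum_{x\in A}\psi(x,z)\le\Xi:=2^{-v}\sum_{\sigma\in\{\pm1\}^v}\ \prod_{\text{edges }ij}(1+\theta\sigma_i\sigma_j).$$
Let $\bar\sigma$ be the average of $v$ independent uniform signs. Each of its $v+1$ values $t$ has probability at most $e^{-vt^2/2}$. Averaging over the graph,
$$\mathbb E\,\Xi=\mathbb E(1+\theta\bar\sigma^2)^w\le\mathbb E\,e^{v\bar\sigma^2/2}\le v+1.$$
By (1), the average of $H(S^w|U)-F(S^w|U)$ is at most $\log(v+1)$.

On the other hand, $H(S^w|U,Y^w)$ is $\log2$ times the expected cycle rank of the graph of erased edges. This is a random graph with mean degree tending to $c=p/\theta>1$. Its giant component has $(\zeta+o(1))v$ vertices and $(c\zeta(1-\zeta/2)+o(1))v$ edges, where $\zeta>0$ solves $1-\zeta=e^{-c\zeta}$ [18]. As $c\downarrow1$,
$$c\zeta(1-\zeta/2)-\zeta\sim\tfrac23(c-1)^3.$$
Choose a graph for which $G(U)$ is at least its average. Let $v\to\infty$, use $v/w\to2\theta$, and apply (2). ∎

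## VII. Conclusion

For the sources and distortion measures considered here, attaining the maximum security rate of [5] inside its time-sharing range forces a complete loss of equivocation rate under sufficiently good side information. Condition (3) says exactly how good it must be, and superposition ciphers reach this limit with no increase in key rate or coding rate.

We have not found a single-letter formula for $\Delta^*$ on general channels. The upper end of the window in Theorem 3 for nonuniform sources, and the exact exponent in Proposition 2, also remain open.

## Appendix A: Proof of Lemma 2

The function $e(D)=R_K-\beta D-R_{DE}(D)$ is concave on $[0,\max d]$. Its maximum is $R_K-\frac1nF(S^n|M)$, and $e(D_E)=g$. This gives the first inequality.

We have $R_{DE}(0)\le\frac1nH(S^n|M)$. We also have $R_{DE}(D^*)\le R(D^*)$, since the test channel may ignore $M$. So $\tilde e=e+\eta$ is nonnegative at $0$ and at $D^*$, and hence at $D_E$. Concavity gives
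$$\tilde e(D)\le\frac D{D_E}\,\tilde e(D_E)\quad(D\ge D_E),\qquad \tilde e(D)\le\frac{D^*-D}{D^*-D_E}\,\tilde e(D_E)\quad(D\le D_E).$$
This is the second inequality.

For an admissible sequence, Fano's inequality gives $H(S^n|M)\le H(K)+o(n)$, so $\eta\to0$. The equivalence follows from the two inequalities, together with $g\ge-\eta$ and $F(S^n|M)\le H(S^n|M)$. ∎

## Appendix B: Proof of Lemma 3

We show that a random codebook has each property with probability tending to one. Item 2 follows from Markov's inequality.

*Item 1.* Let $N=N_0N_1N_2$, and let $\tilde P_{\mathcal T}(x)$ be the contribution of typical indices to $\tilde P(x)$. Its mean is
$$P_{\mathcal T}(x)=\mathbb P[X^m=x,\ (U^m,X^m)\in\mathcal T].$$
It is an average of $N_0N_1$ i.i.d. terms, one for each $(j_0,j_1)$. By (7) and $r\le H(X|U)$, each term has second moment at most
$$\frac{P(x)}{N_2}+\mathbb E\big[P(x|U^m)^2\,1\{(U^m,x)\in\mathcal T\}\big]\le\frac{2\tau P(x)}{N_2}.$$
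For $x$ occurring in $\mathcal T$, the bound (7) and $N\ge\tau^3e^{mH(X)}$ then give
$$\operatorname{Var}\tilde P_{\mathcal T}(x)\le\frac{2\tau P(x)}N\le\frac{2P(x)^2}\tau.$$
For other $x$, $\tilde P_{\mathcal T}(x)=0$. Therefore
$$\mathbb E\|\tilde P-P_X^m\|_1\le\sqrt{2/\tau}+2\,\mathbb P[\mathcal T^c]\to0.$$

*Item 3.* If $V_i\in[0,1]$ are independent and $\sum_i\mathbb EV_i\le\tau$, then $e^t\le1+2t$ on $[0,1]$ gives
$$\mathbb P\Big[\sum_iV_i>3\tau\Big]\le e^{-\tau}.\tag{10}$$

Fix $j_0$ and $z$, and put $\xi_j=\psi(x(j),z)\,1\{j\text{ typical}\}\in[0,1]$. By (6) and Lemma 1(a),
$$\mathbb E[\xi_j\mid u(j_0,j_1)]\le\tau e^{-mr},\qquad\mathbb E\xi_j\le\tau e^{-m\bar R}.$$
Let $A_{j_1}=\sum_{j_2}\xi_j$. Applying (10) conditionally on $u(j_0,j_1)$ gives $\mathbb P[A_{j_1}>3\tau]\le e^{-\tau}$.

The variables $V_{j_1}=\min\{A_{j_1}/(3\tau),1\}$ are independent, and their means sum to at most $1/3$. So (10) applies to them as well. Outside an event of probability $(N_1+1)e^{-\tau}$, we therefore have
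$$\sum_{j_1}A_{j_1}=3\tau\sum_{j_1}V_{j_1}\le9\tau^2.$$
There are only $e^{O(m)}$ choices of $(j_0,z)$, while $\tau=\exp(cm^{3/4})$. A union bound completes the proof. ∎

## Appendix C: Proof of Proposition 1

Let $\alpha<1/2$ be the crossover probability, so that $R(\alpha)=I(S;Y)>R_K$. Suppose that $H(S^n|M,Y^n)\ge3\delta n$ along a subsequence. Decrease $\delta>0$ so that $\delta<R_K<R(\alpha+\delta)$.

The variable $-\log P(S^n|M,Y^n)$ has mean at least $3\delta n$ and second moment $O(n^2)$. So it exceeds $2\delta n$ with probability at least some fixed $c>0$.

Correct decoding confines $S^n$ to $e^{nR_K+o(n)}$ words determined by $M$. Hence $-\log P(S^n|M)\le n(R_K+\delta)$ with probability tending to one. It follows that, for large $n$, the event
$$\frac{W^n(Y^n|S^n)}{P(Y^n|M)}=\frac{P(S^n|M,Y^n)}{P(S^n|M)}\le e^{n(R_K-\delta)},\qquad d(S^n,Y^n)\le n(\alpha+\delta)$$
has probability at least $c/2$. Let $\pi$ be its conditional probability given $(S^n,M)$.

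An independent draw from $P_{Y^n|M}$ lies within $n(\alpha+\delta)$ of $S^n$ with conditional probability at least $\pi e^{-n(R_K-\delta)}$. A list of $\lceil e^{n(R_K-\delta/2)}\rceil$ such draws therefore succeeds with conditional probability at least $1-e^{-\pi}\ge\pi/2$. So some deterministic choice of lists succeeds with probability at least $c/4$. This contradicts the hypothesis. ∎
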